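# Accelerated Griffin-Lim algorithm: A short proof of convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nenov, Nguyen, Balazs and Boţ proved that the Accelerated Griffin-Lim algorithm for phase retrieval has a descent property and that its iterates converge. We give a short proof of both results. The descent property follows by expanding one inner product in the sum and the difference of two consecutive steps. For the iterates we treat the phases as independent variables, which removes the need for nonsmooth calculus. The argument covers a larger set of parameters and needs no assumption on vanishing coefficients. In the last section we show that our parameter bounds cannot be raised, and that one clause of the original theorem needs a correction at points where the magnitude projection is not unique.

*Index Terms:* phase retrieval, Griffin-Lim algorithm, inertial methods, Łojasiewicz inequality.

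## I. Introduction

In audio processing and in optics one often knows only the magnitudes of the transform coefficients of a signal, and the phases have to be computed. The standard iterative method for this task is the *Griffin-Lim algorithm* (GLA) [1], which alternates two projections, as does the method of Gerchberg and Saxton [2]. Perraudin, Balazs and Søndergaard added an inertial step and obtained the *Fast Griffin-Lim algorithm* (FGLA) [3]. A relaxation with a second inertial sequence led to the *Accelerated Griffin-Lim algorithm* (AGLA) [4].

The convergence of FGLA and AGLA was established by Nenov, Nguyen, Balazs and Boţ [5], and we know of no other proof. The results on inertial forward-backward methods in [6], [7] assume a Lipschitz continuous gradient, which is not available here, while [8], [9] treat alternating projections without inertia. In [5], the descent property (Theorem IV.1) is obtained from separate estimates for under- and overrelaxation, followed by a discriminant analysis of the resulting constants. The convergence of the iterates (Theorem V.7) uses the limiting subdifferential of a squared distance and the nonsmooth Kurdyka–Łojasiewicz property. It assumes that the iterates eventually avoid the set $D$ on which the magnitude projection is not unique.

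In this work we derive both theorems from two observations.

1. In terms of the sum and the difference of two consecutive steps, the decrease of the error is bounded below by a product of two linear expressions with positive coefficients. No case distinction and no lemma on the constants is needed.
2. With the phases as additional variables the energy is real analytic. The algorithm chooses the phases optimally, so they contribute nothing to its gradient, even on $D$.

The proof of the descent theorem uses no outside result. For the iterates we quote only the classical gradient inequality of Łojasiewicz [10], in place of the nonsmooth version quoted in [5].

The remaining ingredients are known. Comparing two iterates with the same projected point, and adding a squared step to the error, are taken from [5]; such energies are standard for inertial methods [6], [7]. Regarding alternating projections as the minimization of a function of two variables is common, see [11]. The telescoping argument in Section V follows Absil, Mahony and Andrews [12], and the covering argument is that of [13, Lemma 6].

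One clause of [5, Theorem IV.1] is false as printed: the fixed point equation can fail at cluster points in $D$. We prove this equation outside $D$ and its set-valued form everywhere, and we give a counterexample in Section VI. All statements about [5] refer to its arXiv version.

## II. The Phase Retrieval Problem

Let $T\in\mathbb C^{M\times L}$ be injective and let $s\in[0,+\infty)^M$ contain the measured magnitudes. We regard $\mathbb C^M$ as a real Euclidean space with $\langle u,v\rangle=\operatorname{Re}\sum_j\overline{u_j}v_j$. The subscript $j$ is reserved for components. Put
$$C_1=T\mathbb C^L,\qquad C_2=\{x\in\mathbb C^M:\ |x_j|=s_j\text{ for all }j\}.$$
We write $P_{C_1}$ for the orthogonal projection onto the subspace $C_1$, and $d_{C_2}$ for the distance to the compact set $C_2$. The two sets need not intersect. The function to be minimized is
$$f(c)=\begin{cases}\tfrac12 d_{C_2}^2(c)&\text{if }c\in C_1,\\ +\infty&\text{otherwise.}\end{cases}$$
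We call $c\in C_1$ *critical* if $f(c')\ge f(c)-o(\|c'-c\|)$ as $c'\to c$. This says that $0$ is a regular subgradient at $c$, so it implies criticality in the sense of the limiting subdifferential used in [5].

The magnitude projection and its exceptional set are
$$(P_{C_2}(c))_j=\begin{cases}s_jc_j/|c_j|&\text{if }c_j\ne0,\\ s_j&\text{if }c_j=0,\end{cases}\qquad D=\{c:\ c_j=0\ne s_j\text{ for some }j\}.$$
The following standard facts are verified in the appendix.

**Proposition II.1.** *For every $c\in\mathbb C^M$, the vector $P_{C_2}(c)$ is a nearest point to $c$ in $C_2$. If $c\notin D$, it is the only one. If $c\notin D$ and $P_{C_1}(P_{C_2}(c))=c$, then $c$ is a critical point of $f$.*

## III. The Algorithms

Throughout the paper $\alpha,\beta\ge0$ and $\gamma>0$.

> **Algorithm 1 (AGLA [4], [5]).** Choose $c_0\in\mathbb C^M$ and $t_0,d_0\in C_1$. For $n=1,2,\dots$ compute
> $$\begin{aligned}t_n&=(1-\gamma)d_{n-1}+\gamma P_{C_1}(P_{C_2}(c_{n-1})),\\ c_n&=t_n+\alpha(t_n-t_{n-1}),\\ d_n&=t_n+\beta(t_n-t_{n-1}).\end{aligned}$$

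The choice $\gamma=1$ gives FGLA, and $\gamma=1$, $\alpha=0$ gives GLA. For $n\ge1$ the vectors $t_n,c_n,d_n$ belong to $C_1$. We abbreviate
$$v_n=t_n-t_{n-1},\qquad x_n=P_{C_2}(c_n),\qquad y_n=P_{C_1}(x_n),\qquad \rho=\frac{(1-\gamma)\beta}{\gamma}.$$
For $n\ge1$ the update rules then read
$$c_n=t_n+\alpha v_n,\qquad c_{n+1}=t_n+(1+\alpha)v_{n+1},\qquad y_n=t_n+\tfrac1\gamma v_{n+1}-\rho v_n.\tag{1}$$

## IV. Convergence of the Function Values

We need one geometric inequality. Let $c,c'\in C_1$ and $x=P_{C_2}(c)$. Then
$$\begin{aligned}d_{C_2}^2(c)-d_{C_2}^2(c')&\ge\|x-c\|^2-\|x-c'\|^2\\&=\langle c'-c,\ 2P_{C_1}(x)-c-c'\rangle.\end{aligned}\tag{2}$$
Here we factored the difference of squares and replaced $x$ by $P_{C_1}(x)$, which is allowed because $c'-c\in C_1$.

**Theorem IV.1.** *Let the sequences be generated by AGLA, and assume that*
$$a:=\frac1\gamma-\frac12-\rho-\alpha>0\qquad\text{and}\qquad b:=\frac1\gamma-\frac12+\rho>0.\tag{3}$$

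*(i) There are constants $K_1>K_2>0$ such that for all $n\ge1$*
$$d_{C_2}^2(c_{n+1})+K_1\|v_{n+1}\|^2\le d_{C_2}^2(c_n)+K_2\|v_n\|^2.$$
*Moreover, $v_n\to0$ and $d_{C_2}^2(c_n)$ has a finite limit.*

*(ii) The sequence $(c_n)$ is bounded. Each of its cluster points $c^*$ satisfies $c^*=P_{C_1}(x^*)$ for some nearest point $x^*$ to $c^*$ in $C_2$. In particular, $P_{C_1}(P_{C_2}(c^*))=c^*$ if $c^*\notin D$.*

*Proof.* Let $n\ge1$, $p=v_{n+1}+v_n$ and $q=v_{n+1}-v_n$. By (1),
$$\begin{aligned}c_{n+1}-c_n&=(1+\alpha)v_{n+1}-\alpha v_n=\tfrac12p+\left(\tfrac12+\alpha\right)q,\\ 2y_n-c_n-c_{n+1}&=\left(\tfrac2\gamma-1-\alpha\right)v_{n+1}-(2\rho+\alpha)v_n=ap+bq.\end{aligned}$$
Inserting these two factors into (2) gives
$$d_{C_2}^2(c_n)-d_{C_2}^2(c_{n+1})\ge\tfrac a2\|p\|^2+\left(\tfrac12+\alpha\right)b\|q\|^2+K\langle p,q\rangle,\qquad K:=\tfrac{a+b}2+\alpha a.$$
Now
$$\langle p,q\rangle=\|v_{n+1}\|^2-\|v_n\|^2,\qquad \tfrac12\left(\|p\|^2+\|q\|^2\right)=\|v_{n+1}\|^2+\|v_n\|^2=:r_n^2,$$
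where $r_n\ge0$. Fix $0<\varepsilon<\min\{a,b\}$. The energy $E_n:=d_{C_2}^2(c_n)+K\|v_n\|^2$ therefore satisfies
$$E_n-E_{n+1}\ge\varepsilon r_n^2.\tag{4}$$
This is the inequality in (i) with $K_1=K+\varepsilon$ and $K_2=K-\varepsilon$, and $K_2>0$ because $K\ge\min\{a,b\}$. The sequence $(E_n)$ is nonnegative and non-increasing, so it has a limit $E^*$. By (4), $v_n\to0$, and hence $d_{C_2}^2(c_n)\to E^*$.

Since $C_2$ and $(d_{C_2}(c_n))$ are bounded, so is $(c_n)$. Given a cluster point $c^*$, choose a subsequence along which $c_n\to c^*$ and $x_n\to x^*\in C_2$. Passing to the limit in $\|c_n-x_n\|=d_{C_2}(c_n)$ shows that $x^*$ is a nearest point to $c^*$. By (1), $y_n-c_n\to0$, so $P_{C_1}(x^*)=c^*$. If $c^*\notin D$, then $x^*=P_{C_2}(c^*)$ by Proposition II.1. ∎

Let us check that all parameters of [5] are covered. The assumptions there are
$$0<\gamma<2,\qquad 2\beta|1-\gamma|<2-\gamma,\tag{5}$$
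$$\alpha<\begin{cases}\left(1-\frac1\gamma\right)\beta+\frac1\gamma-\frac12&\text{if }\gamma\le1,\\[1mm] \frac1{2\beta(\gamma-1)+\gamma}-\frac12&\text{if }\gamma>1.\end{cases}\tag{6}$$
Condition (5) says that $|\rho|<\frac1\gamma-\frac12$, so $b>0$. For $\gamma\le1$, condition (6) is exactly $a>0$. For $\gamma>1$ it gives $\alpha<\frac1\gamma-\frac12$, and $\rho\le0$, so again $a>0$. In this last case (3) can be much weaker: for $\beta=1.35$ and $\gamma=1.25$ it allows every $\alpha<0.57$, whereas (6) forces $\alpha<0.02$.

The descent inequality in [5] is also written for the step from $c_0$ to $c_1$, where it involves a vector $t_{-1}$ that the algorithm does not define. If $c_0$ and $d_0$ arise from some $t_{-1}\in C_1$ by the two extrapolation rules, for instance if $c_0=d_0=t_0=t_{-1}$, then (1) and our proof hold for this step too. Some such compatibility is needed. For $c_0=d_0\in C_1\cap C_2$ and $t_{-1}=t_0\ne c_0$, the right-hand side is zero while $v_1\ne0$.

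## V. Convergence of the Iterates

We use the gradient inequality of Łojasiewicz [10], see also [12, Section 2].

**Lemma V.1.** *Let $H$ be a real analytic function on a finite-dimensional Euclidean space. For each point $z^*$ there are an open neighborhood $U$ of $z^*$ and constants $\sigma\in(0,1)$ and $\Lambda>0$ such that*
$$|H(z)-H(z^*)|^{1-\sigma}\le\Lambda\|\nabla H(z)\|\qquad\text{for all }z\in U.$$

The next theorem contains [5, Theorem V.7]. It does not require that $c_n\in D$ for only finitely many $n$.

**Theorem V.2.** *If (3) holds, then $\sum_n\|v_n\|<+\infty$, and the sequences $(t_n)$, $(c_n)$, $(d_n)$ and $(y_n)$ converge to a common limit $c^*$. If $c^*\notin D$, then $c^*$ is a critical point of $f$.*

*Proof.* The points of $C_2$ are the vectors $se^{i\theta}:=(s_je^{i\theta_j})_j$ with $\theta\in\mathbb R^M$. On the Euclidean space $C_1\times C_1\times\mathbb R^M$ consider the real analytic function
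$$H(c,v,\theta)=\|c-se^{i\theta}\|^2+K\|v\|^2.$$
Choose $\theta_n\in[0,2\pi]^M$ with $x_n=se^{i\theta_n}$, and put $z_n=(c_n,v_n,\theta_n)$ for $n\ge1$. Then $H(z_n)=E_n$, and $(z_n)$ is bounded by Theorem IV.1. Since $\theta_n$ minimizes $H(c_n,v_n,\cdot)$ over $\mathbb R^M$, the gradient in $\theta$ vanishes at $z_n$. The gradient in $c\in C_1$ is $2P_{C_1}(c_n-x_n)$. Thus
$$\nabla H(z_n)=2\,(c_n-y_n,\ Kv_n,\ 0),$$
and by (1) its norm is at most a constant multiple of $r_n$.

The cluster points of $(z_n)$ form a compact set on which $H=E^*$. Cover this set by finitely many neighborhoods from Lemma V.1, centered at its points. For large $n$ their union contains $z_n$, and $h_n:=E_n-E^*$ lies in $[0,1]$. Taking the smallest of the finitely many exponents $\sigma$, we obtain a constant $B>0$ with
$$h_n^{1-\sigma}\le Br_n\qquad\text{for all large }n.$$
For such $n$, if $h_n>0$, then $r_n>0$, and the concavity of $h\mapsto h^\sigma$ together with (4) gives
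$$h_n^\sigma-h_{n+1}^\sigma\ \ge\ \sigma\,\frac{h_n-h_{n+1}}{h_n^{1-\sigma}}\ \ge\ \frac{\sigma\varepsilon}{B}\,r_n.$$
If $h_n=0$, then $h_{n+1}=r_n=0$ by (4), so the inequality between the outer terms still holds. Summing over $n$ yields $\sum_n\|v_n\|\le\sum_nr_n<+\infty$.

Hence $(t_n)$ converges. The differences $c_n-t_n$, $d_n-t_n$ and $y_n-t_n$ tend to zero with $v_n$, so all four sequences have the same limit. The last assertion follows from Theorem IV.1(ii) and Proposition II.1. ∎

For $\gamma=1$ we have $a=\frac12-\alpha$ and $b=\frac12$, which settles the two older algorithms.

**Corollary V.3.** *The conclusions of Theorems IV.1 and V.2 hold, for all starting values, for GLA and for FGLA with $0<\alpha<\frac12$.*

## VI. Examples

The convergence proof is complete. This section shows that the restrictions left in the statements are not caused by the shorter argument.

**Example VI.1.** The hypothesis $c^*\notin D$ in the last sentence of Theorem IV.1(ii), which is absent in [5], cannot be omitted. Let
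$$C_1=\{c\in\mathbb C^3:\ \textstyle\sum_jc_j=0\},\qquad s=(1,1,3),\qquad \alpha=\beta=\tfrac14,\qquad\gamma=\tfrac13.$$
These parameters satisfy (5) and (6). With $c^*=(0,2,-2)$ and $w=(-1,1,0)$, put
$$t_n=c^*+2^{-n}w,\qquad c_n=d_n=c^*+\tfrac34\,2^{-n}w\qquad(n\ge0).$$
The two extrapolation rules hold because $v_n=-2^{-n}w$. Moreover $x_n=(-1,1,-3)$, so $y_n=c^*$ and $t_{n+1}=\frac23d_n+\frac13y_n$. These sequences are therefore generated by AGLA. They converge to $c^*$, but
$$P_{C_1}(P_{C_2}(c^*))=P_{C_1}(1,1,-3)=\left(\tfrac43,\tfrac43,-\tfrac83\right)\ne c^*.$$

Next we show that convergence can fail as soon as $a$ or $b$ becomes negative. The construction for $a$ borrows the idea of cycling on a regular polygon, which Goujaud, Taylor and Dieuleveut used for the heavy-ball method [14]. The proof is in the appendix.

**Proposition VI.2.** *If $b\le0$ or $-1<a<0$, then there are $T$, $s$ and starting values for which $v_n\not\to0$ and $(c_n)$ does not converge.*

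In particular, the constant $\frac12$ in Corollary V.3 cannot be increased. The proposition also applies to FGLA with $\alpha=0.99$ and to the best experimental choice $(\alpha,\beta,\gamma)=(1.05,1.35,1.25)$ of [5], for which $a=-0.48$. It rules out a guarantee for arbitrary data at these parameters, but says nothing about their behaviour on typical spectrograms.

## VII. Conclusion

We obtained the descent property of AGLA from a single inner product, and the convergence of its iterates from the classical Łojasiewicz inequality in the phase variables. The two coefficients $a$ and $b$ of that inner product give the parameter conditions directly. These conditions are weaker than those of [5], and neither bound can be raised. We have not decided the boundary case $a=0$.

## Appendix

*Proof of Proposition II.1.* For $x\in C_2$ we have
$$\|c-x\|^2=\|c\|^2+\|s\|^2-2\sum_j\operatorname{Re}(\overline{c_j}x_j)\ \ge\ \|c\|^2+\|s\|^2-2\sum_js_j|c_j|.$$
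Equality holds exactly when $x_j=s_jc_j/|c_j|$ for all $j$ with $c_j\ne0$. Hence $P_{C_2}(c)$ is a nearest point, and the right-hand side equals $d_{C_2}^2(c)$. If $c\notin D$, then $c_j=0$ forces $x_j=s_j=0$, so the nearest point is unique.

The formula also shows that $\frac12d_{C_2}^2$ is differentiable at every $c\notin D$, with gradient $c-P_{C_2}(c)$. If $P_{C_1}(P_{C_2}(c))=c$, then $c\in C_1$ and this gradient is orthogonal to $C_1$, so $c$ is critical. ∎

*Proof of Proposition VI.2.* In both cases we specify $t_n\in C_1$ for $n\ge-1$ and define $c_n$ and $d_n$ for $n\ge0$ by the extrapolation rules. It then suffices to verify the first rule of Algorithm 1, which is equivalent to the last equation in (1).

**Case 1:** $b\le0$. The polynomial $\chi(\lambda)=\lambda^2-(1-\gamma)((1+\beta)\lambda-\beta)$ satisfies $\chi(-1)=2\gamma b\le0$, so it has a real root $\lambda\le-1$. Let $T$ be the identity on $\mathbb C^2$, $s=(1,0)$ and $t_n=(1,\lambda^n)$. Then $y_n=(1,0)$, and the first rule follows from $\chi(\lambda)=0$. The second components of $v_n$ and $c_n$ are $(1-\lambda^{-1})\lambda^n$ and $(1+\alpha-\alpha\lambda^{-1})\lambda^n$. Both alternate in sign and have modulus at least $1$.

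**Case 2:** $-1<a<0$. For $M\ge2$ put $\omega=\pi/M$ and $\varphi_j=(j-\frac12)\omega$, and define the real-linear map
$$J:\mathbb C\to\mathbb R^M,\qquad J(\zeta)_j=\operatorname{Im}(\zeta e^{i\varphi_j}).$$
Let $s=(1,\dots,1)$, and let $T$ have the nonzero columns $J(1)=(\sin\varphi_j)_j$ and $J(i)=(\cos\varphi_j)_j$. Since $\varphi_{M+1-j}=\pi-\varphi_j$, the second column is orthogonal to the first column and to $s$. Thus $T$ and $J$ are injective, and $P_{C_1}(s)=J(\kappa)$ for a real number $\kappa$. This number is positive because all $\sin\varphi_j$ are positive.

If $\zeta\ne0$ and $|\arg\zeta|<\omega/2$, then all entries of $J(\zeta)$ are positive, so $P_{C_2}(J(\zeta))=s$. The unitary map $S(u_1,\dots,u_M)=(u_2,\dots,u_M,-u_1)$ satisfies $SJ(\xi)=J(e^{i\omega}\xi)$ for all $\xi\in\mathbb C$. It therefore preserves $C_1$ and commutes with $P_{C_1}$. It also commutes with $P_{C_2}$ at vectors without zero entries. For $\zeta$ as above we conclude that
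$$P_{C_1}\big(P_{C_2}(J(e^{in\omega}\zeta))\big)=J(\kappa e^{in\omega})\qquad(n\ge0).\tag{7}$$

Now set
$$X=1+\alpha(1-e^{-i\omega}),\qquad Y=1+\tfrac1\gamma(e^{i\omega}-1)-\rho(1-e^{-i\omega}).$$
As $M\to\infty$, both numbers tend to $1$, and $\arg(X/Y)=-(a+\frac12)\omega+O(\omega^2)$. Since $|a+\frac12|<\frac12$, we can fix $M$ such that $X,Y\ne0$ and $|\arg(X/Y)|<\omega/2$.

Let $t_n=J(\kappa e^{in\omega}/Y)$. Then $c_n=J(e^{in\omega}\kappa X/Y)$, and (7) gives
$$y_n=J(\kappa e^{in\omega})=t_n+\tfrac1\gamma v_{n+1}-\rho v_n,$$
as required. The sequences $(t_n)$ and $(c_n)$ are periodic and not constant, which proves the claim. ∎
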